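\documentclass[onecolumn,notitlepage,nofootinbib]{revtex4-1}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}

\begin{document}
\title{Counting the silent majority:\\ A square-root threshold for the silence game on regular networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the silence game of Gaisbauer, Olbrich and Banisch, agents voice or withhold a fixed opinion according to what their neighbors say, and a minority can prevail in public. We ask whether the true strength of the two camps can still be inferred. An observer knows the network and sees once who speaks for which side. She does not know the opinions of the silent, which may be arranged in any way. Nor does she know the sensitivity to social pressure or the cost of expression, which are bounded and common to all agents. For Boltzmann (logit) choice on regular networks with $N$ agents and degree $d\geq3$, we locate the threshold for this problem at $d\approx\sqrt N$, up to a logarithmic factor and whatever the structure of the network. If $d\log N/\sqrt N\to0$, one snapshot determines the opinion shares with vanishing error. This holds in stationary and in locally stationary (metastable) states, and it extends to networks with comparable degrees. If $d$ is at least of order $\sqrt N$, no estimator is uniformly consistent, provided the parameter range includes zero sensitivity and sufficiently negative costs. For $d\gg\sqrt N$, a society under social pressure can be indistinguishable from one without any.
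\end{abstract}

\maketitle
\begin{quote}
``And so tonight---to you, the great silent majority of my fellow Americans---I ask for your support.'' \cite{nixon}
\end{quote}

\section{Introduction}

The theory of the spiral of silence holds that people keep quiet when they sense that their view is losing ground \cite{noelle}. What is said in public is then a biased sample of what is thought, and the bias is produced by the sample itself. Anyone who loses a public debate can claim a silent majority. It is natural to ask whether such a claim can be checked against the debate.

Gaisbauer, Olbrich and Banisch \cite{gob} cast the theory as a game on a network and identified structural conditions under which a minority predominates. Their model has since been taken up for clustered, homophilic networks \cite{clustered}. In their outlook they name measurement as an obstacle to applying it, since those who stay silent leave no record of their opinion. Empirical work avoids the obstacle by surveying people about what they did not say \cite{mapping}. We ask here what can be learned without a survey, when the network of contacts is known.

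The closest theoretical work concerns agents who misreport their opinion under pressure. Jadbabaie, Makur, Mossel and Salhab \cite{jmms} recover true beliefs in an urn model on the complete graph, outside its consensus regime. Tang, Adler, Ajorlou and Jadbabaie \cite{tang} do so on arbitrary connected networks with unknown parameters. In both papers every agent declares an opinion in every round, and the number of rounds tends to infinity. Inference from a single configuration has been studied for Ising models \cite{chatterjee,ghosal,dagan}. Ghosal and Mukherjee \cite{ghosal}, for instance, show that temperature and field can be estimated jointly at bounded degree, but not on dense Erd\H{o}s--R\'enyi graphs. There, all spins are visible. In our problem each silent agent carries an unknown of her own, and the placement of these unknowns can imitate social influence. This is a form of the confounding of homophily and contagion \cite{manski,shalizi}.

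We show that, for the logit version of the game with parameters common to all agents, the confounding can be overcome on a regular network when the degree is somewhat below $\sqrt N$, and in general not when it is above. The information comes from triples: an agent and two of her neighbors.

Several of our tools are borrowed. These are inverse probability weighting \cite{ht}, the random bonds of Edwards and Sokal \cite{es}, Chatterjee's method for concentration at arbitrary temperature \cite{stein}, and local stationarity \cite{liu}. The last has been used for learning from many fully observed metastable samples in \cite{jayakumar}.

Section \ref{sec:setting} describes the model and section \ref{sec:count} states the results. The estimator is constructed in section \ref{sec:est}, and the two indistinguishable societies in section \ref{sec:two}. Section \ref{sec:disc} discusses the assumptions. The longer estimates are carried out in the appendices.

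\section{Social-structural setting}\label{sec:setting}

There are $N$ agents on a simple undirected graph $G$ with maximum degree $d$. We put $w_{ij}=1/d$ for neighbors and $w_{ij}=0$ otherwise. The matrix $W=(w_{ij})$ has row sums $r_i\leq1$ and operator norm at most one.

Agent $i$ has a fixed opinion $o_i\in\{-1,1\}$. She either expresses it ($a_i=1$) or is silent ($a_i=0$). The public sees $s_i=o_ia_i$, and we call $s$ a \emph{snapshot}. The opinion climate around $i$ is $h_i=\sum_jw_{ij}s_j$, and her gain from speaking is $o_ih_i-c$, where $c$ is the cost of expression. On a regular network this is the silence game of \cite{gob}.\footnote{On irregular networks, \cite{gob} divides by each agent's own degree. We divide by $d$ throughout, so that the game keeps an exact potential.}

Each agent revises her action at rate one. She then speaks with the Boltzmann probability
\begin{equation}
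p_i=\frac1{1+e^{\,b-\beta o_ih_i}},
\end{equation}
where $\beta$ is her sensitivity and $b=\beta c$. This is the logit dynamics \cite{blume}. The $Q$-learners of \cite{gob} apply the same choice rule to a running average of past payoffs. We treat $\theta=(\beta,b)$ as a free parameter in
\[
\Theta=[0,B]\times[-B,B],
\]
where $B\geq1$ is arbitrary but fixed. Agents with $\beta=0$ ignore their environment. The dynamics is reversible, with stationary law
\begin{equation}
P_{o,\theta}(s)\propto\exp\Big(\frac\beta2\,s^{\top}Ws-b\sum_ia_i\Big),\qquad s_i\in\{0,o_i\}. \label{eq:gibbs}
\end{equation}

Our basic quantity is the residual $a_i/p_i-1$, that is,
\begin{equation}
R_i(\beta,b)=a_ie^{\,b-\beta s_ih_i}-(1-a_i). \label{eq:R}
\end{equation}
It can be computed from the snapshot, since it involves $o_i$ only when $i$ speaks. Under (\ref{eq:gibbs}) it has mean zero given the other actions.

The predominance of a minority may be metastable, so we do not want to assume stationarity. We call a law $\mu$ of the snapshot \emph{$\varepsilon$-settled} for $(o,\theta)$ if
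\begin{equation}
|\E_\mu[R_i(\theta)\,\phi]|\leq\varepsilon \label{eq:settled}
\end{equation}
for every $i$ and every function $|\phi|\leq1$ that does not depend on $a_i$. We call it \emph{settled} if this holds with $\varepsilon=N^{-7}$. The stationary law is settled. So is the law of the dynamics after a polynomial time, however slowly it mixes.

\begin{lemma}\label{lem:time}
If $N$ is large enough in terms of $B$, the law of the snapshot at any time $t\geq N^{32}$ is settled, for every initial state.
\end{lemma}

The proof is in Appendix \ref{app:settled}. Throughout, $C$ denotes constants that depend only on $B$ and may change from line to line. We write $\|\cdot\|$ for the Euclidean norm and $s_{-i}$ for the snapshot without its $i$th entry.

\section{A counting problem}\label{sec:count}

The observer wants to know the true margin between the camps,
\begin{equation}
M=\frac1N\sum_io_i=\frac1N\sum_is_i+m,\qquad m=\frac1N\sum_i(1-a_i)o_i .
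\end{equation}
Only the \emph{silent margin} $m$ is hidden. If she knew $\theta$, she could let each speaker stand for $e^{b-\beta s_ih_i}$ silent allies and use
\begin{equation}
\hat m(\theta)=\frac1N\sum_is_ie^{\,b-\beta s_ih_i}=m+\frac1N\sum_io_iR_i(\theta). \label{eq:mhat}
\end{equation}

The difficulty is that she does not know $\theta$, and the mean-field equations do not reveal it. Suppose that on the complete graph fractions $\nu_\pm$ speak for the two sides, and put $h=\nu_+-\nu_-$. This is a mean-field fixed point if the silent fractions are $\nu_\pm e^{b\mp\beta h}$. For every $\beta$ some $b$ makes the four fractions add up to one. At $\beta=0$ the silent are divided like the speakers, while for large $\beta$ nearly all of them oppose the public majority. On sparser networks this ambiguity can be resolved.

\begin{theorem}\label{thm:upper}
Let all degrees of $G$ lie between $\max(3,d/B)$ and $d$. There is a randomized estimator $\hat M$, computed from $G$, $B$ and one snapshot in polynomially many arithmetic operations, such that
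\begin{equation}
\E|\hat M-M|\leq C\Big(\frac{d\log N}{\sqrt N}\Big)^{1/4}+\frac C{\sqrt d} \label{eq:upper}
\end{equation}
for every $o\in\{-1,1\}^N$, every $\theta\in\Theta$ and every settled law. If $d\leq c_0\log N$, where $c_0>0$ depends only on $B$, the right-hand side can be replaced by $CN^{-1/8}$.
\end{theorem}

Nothing is assumed about homophily, clustering or expansion, and $\beta$ may lie far inside the regime of multiple equilibria. The restriction on the degree cannot be removed on any regular network.

\begin{theorem}\label{thm:lower}
There are absolute constants $\kappa,C>0$ and two fixed parameter pairs $\theta_*$ and $\theta_0$, with $\beta_*>1$, $\beta_0=0$ and $b_*,b_0<0$, such that the following holds on every $d$-regular graph. There are two distributions of the opinion vector, one for each pair, whose stationary snapshots have laws $\mathcal L_*$ and $\mathcal L_0$ with relative entropy
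\begin{equation}
D(\mathcal L_*\|\mathcal L_0)\leq\frac{CN}{d^2}, \label{eq:KL}
\end{equation}
and whose margins satisfy
\begin{equation}
\E_*\Big|M-\frac12\Big|\leq\frac C{\sqrt d},\qquad \E_0\Big|M-\frac1{2(1-\kappa)}\Big|\leq\frac C{\sqrt d}. \label{eq:margins}
\end{equation}
Consequently, every estimator has $\E|\hat M-M|\geq\frac\kappa8e^{-CN/d^2}-C/\sqrt d$ under $P_{o,\theta}$ for some $o$ and some $\theta\in\{\theta_*,\theta_0\}$.
\end{theorem}

Together, the two theorems give the threshold.

\begin{corollary}
Let $B$ be so large that $\theta_*,\theta_0\in\Theta$. Consider any sequence of regular networks with $d\geq3$ and $N\to\infty$. The smallest achievable worst-case expected error for $M$, over $o$, $\theta\in\Theta$ and settled laws, tends to zero if $d\log N/\sqrt N\to0$. It has a positive lower limit if $\liminf d/\sqrt N>0$.
\end{corollary}

\section{Thinning and an estimator}\label{sec:est}

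\subsection{Removing social pressure}

The observer can undo social pressure on a random part of the population. Given $s$ and a trial value $\tilde\beta\in[0,B]$, she marks each edge $ij$ independently with probability $1-e^{-\tilde\beta(1+s_is_j)/d}$. Let $I$ be the set of agents with no marked edge, so that
\begin{equation}
\pi_i:=\Prob(i\in I\mid s)=e^{-\tilde\beta(r_i+s_ih_i)}. \label{eq:pi}
\end{equation}
She also gives every agent one of three colors, independently and uniformly. The agents in $I$ behave as if their sensitivity were $\beta-\tilde\beta$. We therefore use (\ref{eq:R}) also with a negative first argument.

\begin{lemma}\label{lem:thin}
Let the snapshot have an $\varepsilon$-settled law.

(a) Let $K\subseteq I$ be determined by the marks and colors. Let $g=(g_k)_{k\in K}$ be determined by the marks, the colors and the actions outside $K$. Then for $\ell\geq1$,
\[
\Prob\Big(\Big|\sum_{k\in K}g_kR_k(\beta-\tilde\beta,b)\Big|>\ell\|g\|\Big)\leq Ce^{-\ell^2/C}+CN\varepsilon .
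\]

(b) Let $\tilde\beta=\beta$. Replace the actions in $I$ by independent Bernoulli variables with mean $p=1/(1+e^b)$. This changes the joint law of marks, colors and snapshot by at most $N\varepsilon$ in total variation.
\end{lemma}

The proof is in Appendix \ref{app:settled}. For $\tilde\beta=0$ nothing is marked, and $K$ may be the whole population. The sum in (a) never exceeds $C\sqrt N\|g\|$. Integrating the tail therefore gives, for deterministic $g$ and $\varepsilon\leq N^{-2}$,
\begin{equation}
\E\Big(\sum_ig_iR_i(\theta)\Big)^2\leq C\|g\|^2. \label{eq:second}
\end{equation}

\subsection{The estimator}

Let $\Theta_N\subset\Theta$ be a grid of mesh $N^{-2}$. Let $\ell=C_1\sqrt{\log N}$, with $C_1$ so large that the first term in Lemma \ref{lem:thin}(a) is $O(N^{-6})$. Each candidate $\theta'=(\beta',b')\in\Theta_N$ is tested as follows.

\begin{enumerate}
\item Discard $\theta'$ if $|\sum_iR_i(\theta')|>\ell\sqrt N$.
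\item For each \emph{challenger} $(\tilde\beta,\tilde b)\in\Theta_N$, draw marks and colors once, to be used for all candidates. Let $K,L,L'$ be the three color classes of $I$. Put $\xi_j=a_j-1/(1+e^{\tilde b})$ and $\eta_j=e^{\tilde\beta r_j}/r_j$, and let
\[
Y_k=\sum_{j\in L}w_{kj}\eta_j\xi_j,\qquad Y_k'=\sum_{j\in L'}w_{kj}\eta_j\xi_j .
\]
\item Discard $\theta'$ unless, for every challenger,
\begin{equation}
\Big|\sum_{k\in K}g_kR_k(\beta'-\tilde\beta,b')\Big|\leq\ell\|g\| \label{eq:test}
\end{equation}
holds for $g_k=Y_kY_k'$ and for each of the $N$ vectors $g_k=w_{ik}Y'_k$, $1\leq i\leq N$.
\item Among the surviving candidates, choose $\hat\theta$ with the smallest $|\hat m(\hat\theta)|$. Return $\hat M=\frac1N\sum_is_i+\hat m(\hat\theta)$, clipped to $[-1,1]$. If none survives, return $0$.
\end{enumerate}

For $d\leq c_0\log N$, steps 2 and 3 are replaced by the tests on local patterns in Appendix \ref{app:small}.

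The exponent $1/2$ can be read off from step 3. If the challenger is the true parameter, the $\xi_j$ are independent noise. A candidate with the wrong $\beta'$ misjudges how agent $k$ responds to this noise. Two of her neighbors together shift her residual by an amount of order $(\beta'-\beta)^2/d^2$, with a sign given by the product of their opinions. These shifts add up unless the silent are evenly divided. They produce a signal of order $N/d^2$, against fluctuations of order $\sqrt N/d$.

The next two propositions, proved in Appendices \ref{app:triple} and \ref{app:small}, give the precise statements. In both, $G$ is as in Theorem \ref{thm:upper}, $N$ is large, $\theta\in\Theta_N$, and the law is $2N^{-7}$-settled.

\begin{proposition}\label{prop:large}
There is a random variable $\Lambda\geq0$ with $\E\Lambda\leq C$ such that, except with probability $C/N$, every candidate that passes step 3 satisfies
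\begin{equation}
(\beta'-\beta)^2\Big(m^2-\frac\Lambda d\Big)\leq\Lambda\,\frac{d\log N}{\sqrt N}. \label{eq:key}
\end{equation}
\end{proposition}

\begin{proposition}\label{prop:small}
Let $d\leq c_0\log N$. Except with probability $CN^{-1/8}$, the true parameter passes the pattern tests, and every candidate that passes them has $|\beta'-\beta|\leq CN^{-1/8}$.
\end{proposition}

Inequality (\ref{eq:key}) allows a wrong candidate to survive when $m$ is small. This is the reason for the choice in step 4.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We may take $N$ large. We may also take $\theta\in\Theta_N$ and $\varepsilon=2N^{-7}$, at the price of $C/N$ in total variation (Appendix \ref{app:settled}). The true parameter faces $O(N^5)$ tests in steps 1 and 3. By Lemma \ref{lem:thin}(a), it passes all of them except with probability $C/N$. From now on we work outside all exceptional events.

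Put $\Delta=\hat\beta-\beta$ and $S(\beta)=\frac1N\sum_ia_ie^{-\beta s_ih_i}$. Both $\theta$ and $\hat\theta$ pass step 1, so $|e^{\hat b}S(\hat\beta)-e^bS(\beta)|\leq2\ell/\sqrt N$. Since $|S(\hat\beta)-S(\beta)|\leq C|\Delta|$, we obtain
\[
|\hat m(\hat\theta)-\hat m(\theta)|\leq|e^{\hat b}-e^b|\,S(\beta)+C|\Delta|\leq C|\Delta|+2\ell/\sqrt N .
\]
By step 4, the left-hand side is also at most $2|\hat m(\theta)|$. Hence
\[
|\hat M-M|\leq C\Big(\min(|\Delta|,|m|)+|\hat m(\theta)-m|+\ell/\sqrt N\Big).
\]
The middle term has expectation at most $C/\sqrt N$, by (\ref{eq:mhat}) and (\ref{eq:second}). For $d\leq c_0\log N$, Proposition \ref{prop:small} completes the proof.

Otherwise, (\ref{eq:key}) shows that either $m^2\leq2\Lambda/d$ or $\Delta^2m^2\leq2\Lambda d\log N/\sqrt N$. Thus
\[
\min(|\Delta|,|m|)\leq(2\Lambda/d)^{1/2}+\big(2\Lambda d\log N/\sqrt N\big)^{1/4},
\]
and taking expectations gives (\ref{eq:upper}).
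\end{proof}

\section{Two societies with the same public face}\label{sec:two}

Now let $G$ be $d$-regular. Proposition \ref{prop:large} suggests that a society which is hard to recognize should have evenly divided silent agents. We place them so that their arrangement cancels the correlations which social pressure creates among the speakers.

Write $u_i=o_i-s_i$ for the unspoken opinion. Fix a small $\kappa\in(0,1/4]$ and define a law $Q$ for the state $(s,u)$ of one agent by
\[
Q(1,0)=\tfrac34-\tfrac\kappa2,\qquad Q(-1,0)=\tfrac14-\tfrac\kappa2,\qquad Q(0,\pm1)=\tfrac\kappa2 .
\]
Under $Q$, the mean of $s$ is $1/2$ and the mean of $u$ is $0$. We write $Q(\sigma)$ for the probability that $s=\sigma$.

\paragraph{A society without pressure.} Let $\beta_0=0$ and $e^{b_0}=\kappa/(1-\kappa)$. Let the opinions be independent with mean $1/(2(1-\kappa))$. Then the $s_i$ are independent with law $Q$, and the second bound in (\ref{eq:margins}) holds.

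\paragraph{A society under pressure.} Define $\theta_*=(\beta,b)$ by $Q(\pm1,0)=\frac\kappa2e^{-b\pm\beta/2}$. Then $e^\beta=(3-2\kappa)/(1-2\kappa)$, so that $1<\beta<2$, and $b<0$. Put $\bar s_i=s_i-\frac12$ and
\begin{equation}
\Gamma=-\beta W(1-\kappa\beta W)^{-1}=-\sum_{n\geq1}\kappa^{n-1}\beta^nW^n .
\end{equation}
A superscript $\circ$ on a matrix means that its diagonal is set to zero. Draw opinions and snapshot jointly from
\begin{equation}
P_*(s,u)\propto\prod_iQ(s_i,u_i)\,\exp\Big(\frac\beta2\,\bar s^\top W\bar s+\frac12(\bar s+u)^\top\Gamma^\circ(\bar s+u)\Big). \label{eq:star}
\end{equation}
The last term depends only on $o=s+u$. By regularity, the first term in the exponent equals $\frac\beta2s^\top Ws-\frac\beta2\sum_is_i$ plus a constant, and its linear part cancels the factors $e^{\pm\beta/2}$ in $Q$. Given $o$, the snapshot therefore has exactly the stationary law $P_{o,\theta_*}$.

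\begin{proposition}\label{prop:KL}
If $\kappa$ is a sufficiently small absolute constant, then (\ref{eq:KL}) and the first bound in (\ref{eq:margins}) hold.
\end{proposition}

This is proved in Appendix \ref{app:KL}.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Only the last assertion remains. The two target values in (\ref{eq:margins}) differ by at least $\kappa/2$. Every estimator therefore satisfies
\[
\E_*\Big|\hat M-\frac12\Big|+\E_0\Big|\hat M-\frac1{2(1-\kappa)}\Big|\geq\frac\kappa2\sum_s\min(\mathcal L_*(s),\mathcal L_0(s))\geq\frac\kappa4e^{-D(\mathcal L_*\|\mathcal L_0)} .
\]
The last step is the Bretagnolle--Huber inequality \cite{tsybakov}. By (\ref{eq:KL}) and (\ref{eq:margins}), the claimed error bound holds on average over $o$ in one of the two societies, and hence for some $o$.
\end{proof}

\section{Discussion and outlook}\label{sec:disc}

\paragraph{Density and measurement.} The two-dimensional description in \cite{gob} is enough to show how public and private opinion come apart. The way back leads through correlations which that description omits. Above the threshold even these can fail. For $d\gg\sqrt N$, the relative entropy (\ref{eq:KL}) tends to zero, and no test on one snapshot can tell which of the two societies it is looking at appreciably better than a coin toss. Absence of visible conformity is then compatible with substantial social pressure.

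\paragraph{Asymmetric costs.} Ref.~\cite{gob} also considers different costs for the two camps. If both are unknown, counting is impossible on every network. To see this, fix $\beta$ and give $(o,s)$ the weight $\exp(\frac\beta2s^\top Ws)$ times one factor per agent. The factor is $\lambda=e^{-\beta}/10$ for a speaker, $\rho$ for a silent agent with opinion $1$, and $1-\rho$ for a silent agent with opinion $-1$. Given $o$, this is the stationary law for the costs $e^{b_+}=\rho/\lambda$ and $e^{b_-}=(1-\rho)/\lambda$. The law of $s$ does not depend on $\rho$. Each agent speaks with conditional probability at most $1/6$, and given $s$ the silent opinions are independent with mean $2\rho-1$. So $\rho=1/4$ and $\rho=3/4$ give identical snapshot laws and, with probability tending to one, opposite majorities.

\paragraph{Limits and outlook.} Our theorems concern logit dynamics. We have not proved them for $Q$-learning, whose steady states are not given by (\ref{eq:gibbs}). The observer must know the contacts of the silent agents, as she would from a follower graph. Networks with hubs of much larger degree than the rest are not covered. The rates in Theorem \ref{thm:upper} and the time in Lemma \ref{lem:time} are not optimized, and the estimator is not meant for practical use as it stands.

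The lower bound uses negative costs, and it shows that the \emph{size} of the majority is uncertain by a small constant. Whether its sign, or its size under positive costs, has the same threshold remains open. So does the logarithmic window just below $\sqrt N$.

\appendix

\section{Settled laws and thinning}\label{app:settled}

Superscripts $i,1$ and $i,0$ mean that $a_i$ is set to $1$ or $0$, and $D_if=f^{i,1}-f^{i,0}$. With $P=P_{o,\theta}$ and $f=\mu/P$, the supremum of the left-hand side of (\ref{eq:settled}) over $\phi$ is
\begin{equation}
\varepsilon_i=\sum_{s_{-i}}\big|\mu^{i,1}e^{\,b-\beta o_ih_i}-\mu^{i,0}\big|=\sum_{s_{-i}}P^{i,0}\,|D_if| . \label{eq:epsi}
\end{equation}
We note two consequences.

First, let $P'$ be the stationary law for the grid point nearest to $\theta$, so that $P'/P=e^{O(1/N)}$. The law proportional to $fP'$ is within $C/N$ of $\mu$ in total variation. By (\ref{eq:epsi}), it is $2\varepsilon$-settled for that grid point when $N$ is large.

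Second, redrawing a set of $n$ actions from their conditional $P$-law changes $\mu$ by at most $e^{Cn}\varepsilon$ in total variation. Indeed, fix the other actions. On the resulting $n$-cube, the oscillation of $f$ is at most the sum of $|D_if|$ over the edges of the cube, and every point has conditional $P$-probability at least $e^{-Cn}$. Now sum over cubes and use (\ref{eq:epsi}).

\begin{proof}[Proof of Lemma \ref{lem:time}]
The number $n$ of revisions up to time $t$ is Poisson with mean $Nt$. Differentiating the Poisson weights gives $\sum_s|\dot\mu_t(s)|\leq\E|n-Nt|/t\leq\sqrt{N/t}$. For $t\geq1$, every configuration has probability at least $e^{-CN}$ under both $\mu_t$ and $P$, so $|\log f|\leq CN$.

Let $J=\mu_t^{i,1}(1-p_i)$ and $J'=\mu_t^{i,0}p_i$ be the probability fluxes between two adjacent configurations. Then
\[
\sum_i\sum_{s_{-i}}\frac{(J-J')^2}{J+J'}\leq\sum_i\sum_{s_{-i}}(J-J')\log\frac J{J'}=-\sum_s\dot\mu_t\log f\leq\frac{CN^{3/2}}{\sqrt t}.
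\]
We have $\varepsilon_i=\sum_{s_{-i}}|J-J'|/p_i$ and $\sum_{s_{-i}}(J+J')\leq1$. By Cauchy--Schwarz, $\varepsilon_i^2\leq CN^{3/2}/\sqrt t$, which is at most $N^{-14}$ for $t\geq N^{32}$ and large $N$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:thin}]
Write $\tilde R_i=R_i(\beta-\tilde\beta,b)$. By (\ref{eq:pi}), $\pi_i\tilde R_i=e^{-\tilde\beta r_i}R_i(\theta)$. The law of the marks on edges not incident to $i$ does not depend on $a_i$. Averaging over marks and colors therefore gives
\begin{equation}
\big|\E[\ind_{i\in I}\tilde R_i\,\phi]\big|\leq\varepsilon\sup|\phi| \label{eq:thinned}
\end{equation}
for every function $\phi$ of the marks, the colors and $s_{-i}$.

For (b), note that $\tilde R_i=(a_i-p)/p$. Redrawing $a_i$ when $i\in I$ changes the mean of a function $0\leq\psi\leq1$ by $\E[\ind_{i\in I}(p-a_i)D_i\psi]$. This is at most $\varepsilon$ in absolute value. Markov kernels contract total variation, so the $N$ successive redrawings cost at most $N\varepsilon$.

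For (a), normalize $g$ to have norm one unless it vanishes, and extend it by zero outside $K$. Put $F=\sum_kg_k\tilde R_k$ and $\psi=e^{\lambda\min(F,\ell)}$ with $\lambda>0$. For $k\in K$ we have
\[
|D_kF|\leq v_k:=C\big(|g_k|+(W|g|)_k\big),\qquad\sum_k|g_k|v_k\leq C,
\]
and hence $|D_k\psi|\leq\lambda v_k(\psi^{k,0}+\psi^{k,1})$. Checking the two values of $a_k$ shows that
\[
\tilde R_k\psi=\tilde R_k\psi^{k,1}+(1-a_k)D_k\psi,\qquad(1-a_k)(\psi^{k,0}+\psi^{k,1})\leq C\psi-\tilde R_k\psi^{k,1}.
\]
Applying (\ref{eq:thinned}) to the terms that contain $\tilde R_k\psi^{k,1}$, we get
\[
\E[F\psi]\leq C_0\lambda\,\E\psi+C(1+\lambda)N\varepsilon e^{\lambda\ell}
\]
for a constant $C_0$. Choose $\lambda=\ell/(2C_0)$. Since $(x-\ell/2)e^{\lambda x}\geq-e^{\lambda\ell/2}/\lambda$ for all $x$,
\[
\frac\ell2e^{\lambda\ell}\,\Prob(F>\ell)-\frac{e^{\lambda\ell/2}}\lambda\leq\E[(F-\ell/2)\psi]\leq C\ell N\varepsilon e^{\lambda\ell}.
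\]
This bounds the upper tail. For the lower tail, replace $g$ by $-g$.
\end{proof}

\section{Estimation of the three-agent statistic}\label{app:triple}

We prove Proposition \ref{prop:large}, using only the challenger $\theta$. By Lemma \ref{lem:thin}(b), the original and the redrawn configuration can be coupled so that they agree except with probability $2N^{-6}$. Each estimate may therefore be proved under either law.

We write $X=O_q(x)$ if $|X|$ is bounded by a random variable that does not depend on the candidate and has $L^q$ norm at most $Cx$. Sums over $k$ run over $K$. The degree assumption gives $\eta_j\leq C$.

Let $\F$ be generated by the marks, the colors and the actions outside $L\cup L'$. Under the redrawn law and given $\F$, the $\xi_j$ with $j\in L\cup L'$ are independent and centered, with variance $\sigma^2=p(1-p)\geq1/C$. Write
\[
h_k=\bar h_k+x_k,\qquad\bar h_k=\E[h_k\mid\F],\qquad x_k=\sum_{j\in L\cup L'}w_{kj}o_j\xi_j .
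\]
Given $\F$, each of $x_k,Y_k,Y_k'$ has fourth moment at most $C/d^2$.

Let $\theta'$ pass step 3, and put $\Delta=\beta'-\beta$ and $R'_k=R_k(\Delta,b')$. Let $z_k$ be $R_k'$ with $h_k$ replaced by $\bar h_k$. For each fixed candidate $z_k$ is $\F$-measurable, and $|R'_k-z_k|\leq C|x_k|$. Split the statistic as
\[
T=\sum_kR'_kY_kY_k'=T_1+T_2,\qquad T_1=\sum_kz_kY_kY_k' .
\]
The first test in (\ref{eq:test}) gives $T=O_1(\ell\sqrt N/d)$.

\paragraph{The term $T_1$.} We have $T_1=\sum_{i\in L}\eta_i\xi_iv_i$ with $v_i=\sum_kw_{ik}z_kY'_k$. The vector $v$ does not depend on the actions in $L$. By Hoeffding's inequality \cite{blm} and a union bound, $|T_1|\leq C\ell\|v\|$ for all grid candidates, except with probability $C/N$. The remaining tests in (\ref{eq:test}), together with the bound on the operator norm of $W$, give
\[
\|v\|\leq\ell\Big(\sum_i\sum_kw_{ik}^2Y_k'^2\Big)^{1/2}+C\Big(\sum_kx_k^2Y_k'^2\Big)^{1/2}=O_1(\ell\sqrt N/d).
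\]
Thus $T_1=O_1(\ell^2\sqrt N/d)$.

\paragraph{The fluctuations of $T_2$.} Expanding the exponential gives
\[
T_2=e^{b'}\sum_{n\geq1}\frac{(-\Delta)^n}{n!}U_n,\qquad U_n=\sum_k\big((s_kh_k)^n-(s_k\bar h_k)^n\big)Y_kY_k' .
\]
The difference of powers is at most $n|x_k|$ in absolute value. It changes by at most $nw_{kj}$ when one action $a_j$ with $j\in L\cup L'$ is flipped. Hence
\[
|D_jU_n|\leq Cn\sum_kw_{kj}q_k,\qquad q_k=\big(|x_k|+|Y_k|+|Y'_k|+1/d\big)^2 .
\]
The Efron--Stein inequality \cite{blm} now yields
\[
\Var(U_n\mid\F)\leq\sum_{j\in L\cup L'}\E[(D_jU_n)^2\mid\F]\leq Cn^2\,\E[\|q\|^2\mid\F]\leq Cn^2N/d^2 .
\]
The $U_n$ do not depend on the candidate, and $|\Delta|\leq B$. Summing the series gives $T_2-\E[T_2\mid\F]=O_1(\sqrt N/d)$, where the conditional mean is taken with the candidate held fixed. Together with the bounds on $T$ and $T_1$,
\begin{equation}
\E[T_2\mid\F]=O_1(\ell^2\sqrt N/d). \label{eq:meanup}
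\end{equation}

\paragraph{The mean of $T_2$.} Since $\E[Y_kY'_k\mid\F]=0$,
\[
\E[T_2\mid\F]=e^{b'}\sum_ka_k\,\E[e^{-\Delta s_kh_k}Y_kY_k'\mid\F].
\]
Tilting by $e^{-\Delta s_kh_k}$ keeps the $\xi_j$ independent. For a neighbor $j$ of $k$, the tilted mean of $\xi_j$ is $-\sigma^2\Delta s_ko_j/d+O(\Delta^2/d^2)$. Put
\[
y_k=\sum_{j\in L}w_{kj}\eta_jo_j,\qquad y'_k=\sum_{j\in L'}w_{kj}\eta_jo_j,\qquad\omega_k=e^{b'}\E[e^{-\Delta s_kh_k}\mid\F].
\]
Then $e^{-2B}\leq\omega_k\leq e^{2B}$, and
\[
\E[T_2\mid\F]=\frac{\sigma^4\Delta^2}{d^2}\sum_ka_k\omega_k\big(y_ky_k'+O(1/d)\big).
\]
We use $4y_ky_k'=(y_k+y_k')^2-(y_k-y_k')^2$. Given $I$, the random colors make $y_k-y'_k$ a centered sum of independent terms, with variance at most $C/d$. Therefore
\begin{equation}
\E[T_2\mid\F]\geq\frac{\Delta^2}{Cd^2}\Big(\sum_ka_k(y_k+y_k')^2-O_1(N/d)\Big). \label{eq:meanlow}
\end{equation}

\paragraph{Comparison with the silent margin.} We return to the original law. Given $s$, the events $i\in I$ and $j\in I$ are independent for non-neighbors, and their covariance is at most $C/d$ for neighbors. So for $J=K$ or $J=L\cup L'$, and any vector $v$ determined by $s$,
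\begin{equation}
\Var\Big(\sum_{i\in J}v_i\;\Big|\;s\Big)\leq C\|v\|^2. \label{eq:varI}
\end{equation}
Let $\zeta_i=3\,\ind_{i\in K}(1+R_i(\theta))/\pi_i$. Then $0\leq\zeta_i\leq Ca_i\ind_{i\in K}$ and $\E[\zeta_i\mid s]=1+R_i(\theta)$. By (\ref{eq:varI}) and (\ref{eq:second}), $(W\zeta)_j=r_j+O_2(d^{-1/2})$. Consequently
\[
\sum_k\zeta_k(y_k+y_k')=\sum_{j\in L\cup L'}\eta_jo_j(W\zeta)_j=\sum_{j\in L\cup L'}e^{\beta r_j}o_j+O_2(N/\sqrt d).
\]
Furthermore,
\[
(1-p)\sum_{j\in L\cup L'}e^{\beta r_j}o_j=\sum_{j\in L\cup L'}e^{\beta r_j}(1-a_j)o_j+O_2(\sqrt N)=\tfrac23Nm+O_2(\sqrt N).
\]
The first equality uses the independence of the redrawn actions. The second uses (\ref{eq:varI}) and the fact that $\pi_j=e^{-\beta r_j}$ for a silent agent. Since $\sqrt N\leq N/\sqrt d$, Cauchy--Schwarz gives
\[
Nm^2\leq C\sum_ka_k(y_k+y_k')^2+O_1(N/d).
\]
Insert this into (\ref{eq:meanlow}) and compare with (\ref{eq:meanup}). As $\ell^2=C_1^2\log N$, this proves (\ref{eq:key}). \qed

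\section{Small degrees}\label{app:small}

We define the pattern tests and prove Proposition \ref{prop:small}.

\paragraph{The tests.} Attach a tuple of agents to every agent $k$. If $k$ lies in a triangle, take such a triangle $(k,j_1,j_2)$. Otherwise take $(k,j_1,j_2,j_3,j_4)$, where $j_1,j_2,j_3$ are distinct neighbors of $k$ and $j_4\neq k$ is a neighbor of $j_1$. In this case $j_4$ is not adjacent to $k$. Number the positions in a tuple from $0$. At most five labeled graphs are induced by these tuples. Let $H$ be the most frequent one, and keep only the tuples that induce it. At least $N/5$ remain.

For $\sigma\in\{-1,0,1\}^H$, let $n(\sigma)$ count the tuples $A$ with $s_A=\sigma$ whose outside neighbors are all silent. For a position $x$ with $\sigma_x=0$, let $\sigma^\pm$ be $\sigma$ with $\sigma_x$ set to $\pm1$, and let $f$ be the sum of $\sigma$ over the neighbors of $x$ in $H$. A candidate passes if, for all such $\sigma$ and $x$,
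\begin{equation}
\big|e^{b'-\beta'f/d}\,n(\sigma^+)+e^{b'+\beta'f/d}\,n(\sigma^-)-n(\sigma)\big|\leq N^{0.6}. \label{eq:pattern}
\end{equation}

\paragraph{The counts.} Let $\nu$ be the empirical distribution of the opinions $o_A$ over the tuples counted by $n(0)$. Let $\nu(\sigma)$ be the $\nu$-probability of agreeing with $\sigma$ wherever $\sigma\neq0$. Put
\[
\omega(\sigma)=\exp\Big(\frac\beta d\sum_{xy\in E(H)}\sigma_x\sigma_y-b\sum_x|\sigma_x|\Big).
\]
We claim that for small $c_0$, except with probability $CN^{-1/8}$,
\begin{equation}
n(0)\geq N^{0.99},\qquad|n(\sigma)-\omega(\sigma)n(0)\nu(\sigma)|\leq N^{0.58}\quad\text{for all }\sigma. \label{eq:counts}
\end{equation}

Let $\bar A$ consist of $A$ and its neighbors. The difference in (\ref{eq:counts}) is a sum over tuples of bounded variables $X_A$. Each depends only on agents within distance two of $A$. By (\ref{eq:gibbs}), it has $P$-mean zero given the actions outside $\bar A$. The same is true of
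\[
X_A=\ind_{s_{\bar A}=0}-P(s_{\bar A}=0\mid\text{actions outside }\bar A).
\]
Here the indicators add up to $n(0)$, and each conditional probability is at least $e^{-Cd}$.

If $A'$ is at distance more than three from $A$, redrawing $\bar A$ as in Appendix \ref{app:settled} shows that $|\E X_AX_{A'}|\leq e^{Cd}\varepsilon$. At most $d^8$ tuples are closer. In both cases, therefore,
\[
\E\Big(\sum_AX_A\Big)^2\leq CNd^8+N^2e^{Cd}\varepsilon,
\]
and Chebyshev's inequality proves the claim.

Assume (\ref{eq:counts}). We have $\nu(\sigma^+)+\nu(\sigma^-)=\nu(\sigma)$ and $\omega(\sigma^\pm)=\omega(\sigma)e^{-b\pm\beta f/d}$, so the true parameter passes (\ref{eq:pattern}). For any candidate that passes, put $t=(\beta'-\beta)/d$ and $\rho=N^{-0.39}$. Write $\langle\cdot\rangle$ for averages under $\nu$. Then
\[
\big\langle(e^{\,b'-b-tfo_x}-1)\,\ind_{o\text{ agrees with }\sigma}\big\rangle=O(\rho).
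\]
The case $\sigma=0$ gives $b'-b=O(\rho)$, so this term can be dropped from the exponent.

Suppose $t\neq0$. Put $\tau_f=\tanh(tf/2)$ and $\tau=\tau_1$, and let $\doteq$ denote equality up to $O(\rho/|t|)$. Since $e^{-tfo_x}-1=\sinh(tf)(\tau_f-o_x)$, we obtain the following rule. Let $S$ be a set of positions not containing $x$, and let $f$ be the sum of the opinions of the neighbors of $x$ in $S$. Then
\begin{equation}
\langle o_x\,g\rangle\doteq\langle\tau_f\,g\rangle \label{eq:rule}
\end{equation}
for every bounded function $g$ of $o_S$ that vanishes where $f=0$. We show that this forces $\tau^2\doteq0$. Note that $|\tau|$ and $|\tau_2|$ are bounded away from one.

\paragraph{Triangles.} Rule (\ref{eq:rule}) with $S=\{y\}$ and $g=o_y$ gives $\langle o_xo_y\rangle\doteq\tau$ on every edge. With $x=0$, $S=\{1,2\}$ and $g=o_1+o_2$, it gives $2\tau\doteq\tau_2(1+\tau)$. The two sides differ by $2\tau^2(1-\tau)/(1+\tau^2)$. Hence $\tau^2\doteq0$.

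\paragraph{The other tuples.} Put
\[
X=\tfrac13\langle(o_1+o_2+o_3)o_4\rangle,\quad q=\langle o_1o_2o_3o_4\rangle,\quad v=\tfrac13\langle o_0o_4(o_1o_2+o_1o_3+o_2o_3)\rangle .
\]
As before, $\langle o_1o_4\rangle\doteq\tau$. From now on take $x=0$. With $S=\{i,4\}$ and $g=o_4$ we get $\langle o_0o_4\rangle\doteq\tau\langle o_io_4\rangle$ for $i=1,2,3$. Hence
\begin{equation}
\langle o_0o_4\rangle\doteq\tau X\doteq\tau^2. \label{eq:tauX}
\end{equation}
With $S=\{i,j,4\}$ and $g=(1+o_io_j)o_4$, averaged over the three pairs, we get $\tau X+v\doteq2\tau_2X$.

For $S=\{1,2,3,4\}$ we have $\tau_f=\alpha(o_1+o_2+o_3)+\alpha'o_1o_2o_3$, where $\alpha=(\tau_3+\tau)/4$ and $\alpha'=(\tau_3-3\tau)/4$. The choices $g=o_4$ and $g=o_4(o_1o_2+o_1o_3+o_2o_3)/3$ give
\[
\tau X\doteq3\alpha X+\alpha'q,\qquad v\doteq(2\alpha+\alpha')X+\alpha q .
\]
Using $\alpha-\alpha'=\tau$ and eliminating $v$, we arrive at
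\[
(2\alpha+\alpha')X+\alpha'q\doteq0,\qquad(3\alpha-2\tau_2)X+\alpha q\doteq0 .
\]
The addition formula for $\tanh$ gives $\alpha'=-\tau\tau_2\alpha$. Adding $\tau\tau_2$ times the second relation to the first thus yields $2\tau(1-\tau_2^2)X\doteq0$. By (\ref{eq:tauX}), $\tau^2\doteq0$.

In both cases $|t|^3\leq C\rho$, and so $|\beta'-\beta|\leq CdN^{-0.13}\leq CN^{-1/8}$. \qed

\section{Relative entropy of the two societies}\label{app:KL}

We prove Proposition \ref{prop:KL}. Expectations refer to (\ref{eq:star}), and $\|\cdot\|_{L^q}$ is the corresponding norm. Constants here are absolute and do not depend on $\kappa$.

The symmetric matrix $\Gamma$ has entries of size at most $4/d$ and absolute row sums at most $4$. It satisfies $\Gamma+\beta W=\kappa\beta\Gamma W$. Define the fields $x=\Gamma^\circ(\bar s+u)$, $y=\beta W\bar s$ and $z=x+y$. They are bounded, and their $i$th entries do not depend on the state of agent $i$. Entrywise,
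\begin{equation}
z=\Gamma^\circ u+\kappa\beta(\Gamma W)^\circ\bar s=\Gamma(u+\kappa y)+O(1/d). \label{eq:z}
\end{equation}
Given the states of all other agents, agent $i$ has the law
\begin{equation}
\frac{Q(s_i,u_i)\,e^{z_is_i+x_iu_i}}{Z_i},\qquad Z_i=Q(1)e^{z_i}+Q(-1)e^{-z_i}+\kappa\cosh x_i . \label{eq:cond}
\end{equation}
The probabilities of the two silent states, and their derivatives in $z_i$ and $x_i$, are $O(\kappa)$. For the two speaking states, the $z_i$-derivative is $O(1)$ and the $x_i$-derivative is $O(\kappa)$.

\paragraph{A Poincar\'e inequality.} Give single-agent states the distance $\sqrt\kappa|s-s'|+|u-u'|$, and let $\varrho$ be its sum over agents. Take two configurations, and couple their laws (\ref{eq:cond}) maximally. The two draws differ with probability at most $C(|z_i-z_i'|+\kappa|x_i-x_i'|)$. They differ with at least one of them silent with probability at most $C\kappa(|z_i-z'_i|+|x_i-x'_i|)$. Their expected distance is therefore at most $C\sqrt\kappa|z_i-z_i'|+C\kappa|x_i-x'_i|$.

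By (\ref{eq:z}), $\sum_i|z_i-z_i'|\leq C\varrho$, while $\sum_i|x_i-x_i'|\leq C\varrho/\sqrt\kappa$. The expected distances thus sum to at most $C\sqrt\kappa\varrho\leq\varrho/2$ for small $\kappa$. So the chain that redraws one uniformly chosen agent contracts $\varrho$ in expectation by the factor $1-1/(2N)$.

By a theorem of M.-F.~Chen (Theorem 13.1 in \cite{lp}), a contraction factor of this kind bounds the modulus of every nontrivial eigenvalue of the chain. The spectral gap is hence at least $1/(2N)$, which gives
\begin{equation}
\Var F\leq\sum_j\E(\mathrm{osc}_jF)^2 \label{eq:poinc}
\end{equation}
for every function $F$. Here $\mathrm{osc}_j$ is the oscillation over the state of agent $j$.

\paragraph{Linear forms.} Let $X$ be a centered sum $\sum_jv_j\phi_j(s_j,u_j)$ with bounded $\phi_j$. Applying (\ref{eq:poinc}) to $X$ and then to $X^2$ gives $\|X\|_{L^4}\leq C\|v\|$.

Let $\delta=\max_i|\E\bar s_i|$ and $\delta'=\max_i|\E u_i|$. By (\ref{eq:z}),
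\[
\E|z_i|\leq C(d^{-1/2}+\delta'+\kappa\delta),\qquad\E|x_i|\leq C(d^{-1/2}+\delta+\delta').
\]
Under (\ref{eq:cond}), the mean of $\bar s_i$ is $O(|z_i|+\kappa|x_i|)$ and the mean of $u_i$ is $O(\kappa|x_i|)$. Hence
\[
\delta\leq C(d^{-1/2}+\delta'+\kappa\delta),\qquad\delta'\leq C\kappa(d^{-1/2}+\delta+\delta').
\]
For small $\kappa$ this forces $\delta,\delta'\leq C/\sqrt d$. Since $M-\frac12=\frac1N\sum_i(\bar s_i+u_i)$, the first bound in (\ref{eq:margins}) follows. So does
\begin{equation}
\|x_i\|_{L^4}+\|y_i\|_{L^4}+\|z_i\|_{L^4}\leq C/\sqrt d. \label{eq:fields}
\end{equation}

\paragraph{A quadratic form.} Let $\chi_k=1-a_k-\kappa$ and $F_i=\sum_k\Gamma_{ik}\chi_ky_k$. The mean of $\chi_k$ under (\ref{eq:cond}) is $O(|x_k|+|z_k|)$. By (\ref{eq:fields}), $|\E\chi_k|\leq C/\sqrt d$ and $|\E\chi_ky_k|\leq C/d$, so that $|\E F_i|\leq C/d$. As $w_{jj}=0$,
\[
\mathrm{osc}_jF_i\leq|\Gamma_{ij}y_j|+4\Big|\sum_k\Gamma_{ik}w_{kj}\chi_k\Big| .
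\]
We bound the variance and the mean of the last sum separately and apply (\ref{eq:poinc}):
\[
\Var F_i\leq C\sum_j\Big(\frac{\Gamma_{ij}^2}d+\sum_k\Gamma_{ik}^2w_{kj}^2+\frac1d\Big(\sum_k|\Gamma_{ik}|w_{kj}\Big)^2\Big)\leq\frac C{d^2}.
\]
Thus $\|F_i\|_{L^2}\leq C/d$.

\paragraph{The field seen by the observer.} Put $e_i=\E[z_i\mid s_{-i}]$ and $q_i=\E[x_i^2+z_i^2\mid s_{-i}]$. By (\ref{eq:fields}), $\|q_i\|_{L^2}\leq C/d$. We show that $e_i$ is equally small.

We have $\sinh x_k/Z_k=x_k+O(x_k^2+z_k^2)$ and $\cosh x_k/Z_k=1+O(|x_k|+|z_k|)$, and the latter is bounded away from zero. Moreover, $y_k$ is a function of $s_{-k}$. Bayes' rule and (\ref{eq:cond}) therefore give
\[
\E[u_k\mid s]=(1-a_k)\frac{\E[\sinh x_k/Z_k\mid s_{-k}]}{\E[\cosh x_k/Z_k\mid s_{-k}]}=(1-a_k)(e_k-y_k)+O(q_k).
\]
Inserting this into (\ref{eq:z}), we find
\[
\E[z_i\mid s]=\sum_k\Gamma_{ik}(1-a_k)e_k-F_i+O\Big(\frac1d+\sum_k|\Gamma_{ik}|q_k\Big).
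\]
Given $s_{-k}$, agent $k$ is silent with probability at most $C\kappa$. Hence $\|(1-a_k)e_k\|_{L^2}\leq C\sqrt\kappa\|e_k\|_{L^2}$. By Jensen's inequality,
\[
\|e_i\|_{L^2}\leq\|\E[z_i\mid s]\|_{L^2}\leq C\sqrt\kappa\max_k\|e_k\|_{L^2}+C/d .
\]
For small $\kappa$ we conclude that $\max_i\|e_i\|_{L^2}\leq C/d$.

\paragraph{Conclusion.} The law of $s_i$ under (\ref{eq:cond}) is even in $x_i$. Expanding it and averaging over the hidden opinions gives
\[
P_*(s_i=\sigma\mid s_{-i})=Q(\sigma)\big(1+(\sigma-\tfrac12)e_i+O(q_i)\big).
\]
Relative entropy with respect to a product measure is at most the sum of the expected relative entropies of the single-site conditional laws (subadditivity of entropy \cite{blm}). Each of these is at most the corresponding $\chi^2$-divergence. Therefore
\[
D(\mathcal L_*\|\mathcal L_0)\leq C\sum_i\E[e_i^2+q_i^2]\leq\frac{CN}{d^2},
\]
which is (\ref{eq:KL}). \qed

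\end{document}
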